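# ON THE BEST-CASE STABILITY OF POLYNOMIAL SPECTRAL GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability bounds for polynomial graph filters deteriorate with the filter order $K$. We ask how much of this deterioration a favourable graph and a favourable edge removal can avoid, measuring a removal by the largest change it causes in an order-$K$ filter of unit gain. We first show that, for every pair of graphs, Chebyshev filters determine this change up to an absolute constant. We then prove a lower bound for every removal that isolates no node of a binary graph. If a fraction $\rho$ of the edges of a $d$-regular graph is removed, the bound rises linearly in $K$, stays at order $\sqrt\rho$ for $\sqrt d\le K\le\sqrt{d/\rho}$, and rises again to a constant at $K=\sqrt d/\rho$. It is attained up to a constant factor, for all $K$ at once, when $d\ge16$ and $1/\rho\in[2,d]$ are powers of two. Finally, we construct irregular graphs from which all but an arbitrarily small fraction $\varepsilon$ of the edges can be removed while every unit-gain spectral filter, even a discontinuous one, changes by $\mathcal O(\sqrt\varepsilon)$.

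**Index Terms**— Graph signal processing, spectral graph filters, stability lower bounds, cospectral graphs

## 1. INTRODUCTION

Spectral graph filters process a signal on a network by applying a function of the normalised Laplacian to it [1]. Polynomial filters are especially common, since they need only exchanges between neighbouring nodes [2]. The network on which a filter runs often lacks some of the edges for which it was designed. Links between sensors fail, for example, and large graphs are thinned to save computation. A stability bound limits the effect of such changes on the output.

Kenlay, Thanou and Dong [3] proved that a filter of order $K$ with coefficients $\theta_k$ changes by at most $\mathcal O(K^2\sum_{k\ge1}|\theta_k|)$ times the change in the Laplacian. They found this bound loose and asked for practical ones. They also suggested that the locality of the removed edges and the degrees of their endpoints matter. Their later work [4] lowers the constant to $\sum_k k|\theta_k|$ and gives structural upper bounds on the change in the Laplacian. Other upper bounds cover smooth filters [5], [6], low-pass filters under extensive rewiring [7], and sparsification [8]. Tightness is typically examined on a specially constructed bad instance, as in [9]. This leaves open how much better the bounds could be on a good instance. In particular, must a small perturbation always be amplified by some filter of high order?

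Our first contribution is a computable estimate that is never loose by more than a constant for the class of unit-gain filters: for every pair of graphs, some Chebyshev filter is within a factor 33 of the worst filter of order $K$. The usual passage from Chebyshev polynomials to bounded polynomials, by expanding in coefficients as in [10], loses a power of $K$. Our second contribution is a lower bound, in terms of degrees and locality, for every edge removal that isolates no node. On regular graphs we strengthen it, and we match the result up to a constant when the degree $d\ge16$ and the removed fraction $\rho\in[1/d,1/2]$ are powers of two. Our third contribution is a family of irregular graphs on which no amplification occurs at any order, although almost all edges are removed. The closest earlier result is due to Butler [11], who showed that a dense graph and a sparse subgraph can have the same normalised Laplacian eigenvalues. Filters also depend on eigenvectors, and in our example these nearly coincide as well. To our knowledge, neither the lower bounds nor an example of this kind were known.

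## 2. PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected binary graph on $n$ nodes, without self loops or isolated nodes. It has adjacency matrix $\mathbf W$, degrees $d_u$ and degree matrix $\mathbf D$. Put $\mathbf N=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$. The normalised Laplacian is $\mathcal L=\mathbf I-\mathbf N$, and the eigenvalues of $\mathbf N$ lie in $[-1,1]$. The perturbed graph $\mathcal G_p$ has the same nodes, none of them isolated. Its matrices carry a subscript $p$, and its other quantities carry a prime. We write $\|\cdot\|_2$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

A filter is a matrix $g(\mathbf N)$ with $g:[-1,1]\to\mathbb R$, and its *gain* is $\|g\|_\infty=\sup_{[-1,1]}|g|$. The scaled Laplacian of [3] is $-\mathbf N$, and the sign affects none of our statements. Following [3], we call $\|g(\mathbf N)-g(\mathbf N_p)\|_2$ the filter distance and $\|\mathcal L-\mathcal L_p\|_2$ the Laplacian distance. With $T_k(\cos\phi)=\cos k\phi$ the Chebyshev polynomials and $K\ge1$, define

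$$\Delta_K=\max_{\deg g\le K,\ \|g\|_\infty\le1}\|g(\mathbf N)-g(\mathbf N_p)\|_2,\qquad \Gamma_K=\max_{k\le K}\|T_k(\mathbf N)-T_k(\mathbf N_p)\|_2 .$$

Clearly $\Gamma_K\le\Delta_K$, and $\Gamma_1$ is the Laplacian distance.

We normalise by gain, whereas [3] uses monomial coefficients. Our upper bounds transfer to that setting, because $\|g-\theta_0\|_\infty\le\sum_{k\ge1}|\theta_k|$. Our lower bounds concern unit gain. Since single Chebyshev polynomials witness them, they also apply to filters whose Chebyshev coefficients have unit 1-norm.

## 3. CHEBYSHEV FILTERS ARE NEARLY THE WORST

In this section we show that two graphs on which Chebyshev filters nearly agree are related by a small change of basis, up to an error that shrinks with $K$. We obtain the change of basis by averaging. This is a finite-order version of a device from the theory of amenable algebras [12], [13].

For $F(x,y)=\sum_k a_k(x)T_k(y)$, write $F(\mathbf N,\mathbf N_p)=\sum_k a_k(\mathbf N)T_k(\mathbf N_p)$. Define

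$$\Psi(x,y)=\frac12+\sum_{k=1}^{K-1}T_k(x)T_k(y),\qquad \psi(x)=\Psi(x,x),\qquad \mathbf X=\psi(\mathbf N)^{-1}\Psi(\mathbf N,\mathbf N_p).$$

We need two lemmas, which are proved in Appendix A.

**Lemma 1.** *For $x\in[-1,1]$ we have $\psi(x)\ge(2K-1)/8$. Moreover, if $F(x,y)=\sum_{k=0}^La_k(x)T_k(y)$ has real coefficients and $F(x,x)=0$ on $[-1,1]$, then*

$$\|F(\mathbf N,\mathbf N_p)\|_2\le\Gamma_L\Big(L\sup_{|x|\le1}\sum_{k=1}^La_k(x)^2\Big)^{1/2}.$$

**Lemma 2.** *We have $\|\mathbf I-\mathbf X\|_2\le2\Gamma_K$ and $\|\mathbf N\mathbf X-\mathbf X\mathbf N_p\|_2\le8\Gamma_K/K$.*

**Theorem 1.** *For every pair of graphs as in Section 2 and every $K\ge1$,*

$$\Gamma_K\le\Delta_K\le33\,\Gamma_K .$$

*Proof.* Let $\deg g\le K$ and $\|g\|_\infty\le1$. We use the identity

$$g(\mathbf N)-g(\mathbf N_p)=g(\mathbf N)(\mathbf I-\mathbf X)-(\mathbf I-\mathbf X)g(\mathbf N_p)+\big(g(\mathbf N)\mathbf X-\mathbf Xg(\mathbf N_p)\big).\tag{1}$$

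By Lemma 2, the first two terms contribute at most $4\Gamma_K$. The third is $F(\mathbf N,\mathbf N_p)$ for

$$F(x,y)=\frac{(g(x)-g(y))\Psi(x,y)}{\psi(x)}=\sum_{k=0}^{2K-1}a_k(x)T_k(y).$$

Under the probability measure $d\nu=dy/(\pi\sqrt{1-y^2})$, the $T_k$ are orthogonal and $\int T_k^2\,d\nu=1/2$ for $k\ge1$. Hence $\int\Psi(x,y)^2d\nu(y)=\psi(x)/2$, and

$$\sum_{k\ge1}a_k(x)^2\le2\int F(x,y)^2d\nu(y)\le\frac4{\psi(x)}\le\frac{32}{2K-1}.$$

Lemma 1 bounds the third term by $\sqrt{32}\,\Gamma_{2K-1}$. The identity $T_{K+j}=2T_KT_j-T_{K-j}$ for $j\le K$ gives $\Gamma_{2K}\le5\Gamma_K$. Finally, $4+5\sqrt{32}<33$. $\square$

Thus $33\,\Gamma_K\|g\|_\infty$ bounds the filter distance of every filter of order $K$. On any given pair of graphs, no bound that knows the filter only through its order and gain can improve on this by more than a factor 33.

## 4. LOWER BOUNDS UNDER STRUCTURAL PERTURBATION

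From now on $\mathcal G_p$ is obtained by removing a non-empty set $\mathcal R\subset\mathcal E$ without isolating a node. When degrees are large, the rows of $\mathbf N$ are short, so a small change of basis moves its entries very little. It therefore cannot account for a missing edge. The next theorem quantifies this.

**Theorem 2.** *Let $S$ be the set of endpoints of $\mathcal R$, and let $\delta$ be the smallest degree in $\mathcal G$ of a node with a neighbour in $S$. Then*

$$\Gamma_K\ge\frac{\sigma}{15}\min\{K,\sqrt\delta\},\qquad\text{where}\quad\sigma^2=\frac2{|S|}\sum_{\{u,v\}\in\mathcal R}\frac1{d_ud_v}.$$

*Proof.* Let $\mathbf P$ be the coordinate projection onto $S$. Put $\mathbf E=\mathbf N-\mathbf N_p$ and $\eta=\|\mathbf{PEP}\|_F/\sqrt{|S|}$. The entries at the removed edges show that $\eta\ge\sigma$. Also

$$\|\mathbf{PN}\|_F^2=\sum_{u\in S}\sum_{v\sim u}\frac1{d_ud_v}\le\frac{|S|}\delta,$$

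which in particular gives $\sigma\le\delta^{-1/2}$. Nodes outside $S$ keep their degrees, so likewise $\|(\mathbf I-\mathbf P)\mathbf N_p\mathbf P\|_F^2\le|S|/\delta$. In the decomposition

$$\mathbf N_p\mathbf P=\mathbf{PNP}+(\mathbf I-\mathbf P)\mathbf N_p\mathbf P-\mathbf{PEP},$$

the first two terms have disjoint supports. Hence $\|\mathbf N_p\mathbf P\|_F\le\sqrt{|S|}\,(\sqrt{2/\delta}+\eta)$.

Take $g(x)=x$ in Eq. (1), multiply by $\mathbf P$ on both sides, and apply Lemma 2. This gives

$$\eta\le2\Gamma_K\Big(\frac{1+\sqrt2}{\sqrt\delta}+\eta\Big)+\frac{8\Gamma_K}K .$$

The claimed bound is at most $1/15$, so we may assume $\Gamma_K<1/2$. The inequality then remains true with $\sigma$ in place of $\eta$. Using $\sigma\le\delta^{-1/2}$ on its right hand side,

$$\sigma\le\Gamma_K\Big(\frac{4+2\sqrt2}{\sqrt\delta}+\frac8K\Big)\le\frac{15\,\Gamma_K}{\min\{K,\sqrt\delta\}}.\qquad\square$$

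Both structural effects proposed in [3] appear here. The degrees of the endpoints enter through $\sigma$. For locality, suppose that $\mathcal G$ is $d$-regular and that $\mathcal R$ is $k$-hop localised, meaning that its endpoints lie in the $k$-hop neighbourhood $B_k$ of one node. Then

$$\Gamma_K\ge\frac{\min\{K,\sqrt d\}}{15\,d}\sqrt{\frac{2|\mathcal R|}{|B_k|}} .$$

For a fixed budget, this guaranteed change grows as the neighbourhood shrinks.

The bound in Theorem 2 stops growing at $K=\sqrt\delta$. On regular graphs a second mechanism eventually takes over, because removing edges must move the eigenvalues. Define

$$\Phi(K,d,\rho)=\begin{cases}K\sqrt{\rho/d},&K\le\sqrt d,\\ \sqrt\rho,&\sqrt d\le K\le\sqrt{d/\rho},\\ K\rho/\sqrt d,&\sqrt{d/\rho}\le K\le\sqrt d/\rho,\\ 1,&K\ge\sqrt d/\rho.\end{cases}$$

With $\tau=K/\sqrt d$, this is the larger of $\sqrt\rho\min\{1,\tau\}$ and $\min\{1,\rho\tau\}$.

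**Theorem 3.** *If $\mathcal G$ is $d$-regular and $|\mathcal R|=\rho|\mathcal E|$, then $\Gamma_K\ge\Phi(K,d,\rho)/22$ for every $K\ge1$.*

*Proof.* Since $|S|\le n$, we have $\sigma^2\ge\rho/d$. Theorem 2 then gives $\Gamma_K\ge\sqrt\rho\min\{1,\tau\}/15$.

For the other term, note that $\|\mathbf N\|_F^2=n/d$. Expanding $(1/d_u'-1/d)(1/d_v'-1/d)\ge0$ gives

$$\frac1{d_u'd_v'}\ge\frac1{dd_u'}+\frac1{dd_v'}-\frac1{d^2}.$$

Summing over the $(1-\rho)nd$ ordered pairs of adjacent nodes in $\mathcal G_p$ yields $\|\mathbf N_p\|_F^2\ge(1+\rho)n/d$.

We may assume $\Gamma_K<1/2$, so that $\|\mathbf X^{-1}\|_2\le1/(1-2\Gamma_K)$. The matrix

$$\mathbf Y=\mathbf X\mathbf N_p\mathbf X^{-1}=\mathbf N-(\mathbf{NX}-\mathbf X\mathbf N_p)\mathbf X^{-1}$$

satisfies $\|\mathbf N_p\|_F^2=\operatorname{tr}\mathbf Y^2\le\|\mathbf Y\|_F^2$. By Lemma 2,

$$\frac{\sqrt{1+\rho}-1}{\sqrt d}\le\frac{8\Gamma_K}{K(1-2\Gamma_K)}.$$

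Since $\sqrt{1+\rho}-1\ge2\rho/5$ on $[0,1]$, we obtain $\Gamma_K\ge\rho\tau/(20+2\rho\tau)\ge\min\{1,\rho\tau\}/22$. $\square$

## 5. CONSTRUCTIONS

We first show that all four regimes of Theorem 3 occur on a single pair of graphs. We then show that, without regularity, the growth in $K$ can disappear altogether.

### 5.1. The most stable regular graphs

We combine two known objects. The first is a Ramanujan covering of the complete bipartite graph $K_{t,t}$. Hall, Puder and Sawin [14] proved that a connected $t$-regular bipartite graph with $t\ge2$ has, for every $m$, an $m$-fold covering whose new eigenvalues have modulus at most $2\sqrt{t-1}$. We use the following form, in which the case $t=1$ is trivial.

**Lemma 3** ([14]). *For all $t,m\ge1$ there is a $t\times t$ array $\mathbf Q$ of $m\times m$ permutation matrices that has norm at most $2\sqrt t$ on the space $\mathcal H$ of vectors summing to zero in each of the $t$ blocks.*

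The second is the nested pair of designs given by a skew Hadamard matrix (see [15]). Appendix A recalls its construction.

**Lemma 4.** *Let $h\ge2$ be a power of two and $m=2h-1$. There are $m\times m$ binary matrices $\mathbf P_-$ and $\mathbf P_+=\mathbf P_-+\mathbf I$, whose row and column sums are $h-1$ and $h$ respectively, such that on $\mathbf 1^\perp$ we have $\mathbf P_\pm=\sqrt{h/2}\,\mathbf O_\pm$ with $\mathbf O_\pm$ orthogonal.*

**Theorem 4.** *Let $d\ge16$ and $1/\rho\in[2,d]$ be powers of two. There is a $d$-regular graph on fewer than $4d$ nodes, and a removal of a fraction $\rho$ of its edges that leaves it connected, such that $\Delta_K\le10\,\Phi(K,d,\rho)$ for every $K\ge1$.*

*Proof.* Take $h=1/\rho$, $m=2h-1$ and $t=\rho d$. Let $\mathcal G$ and $\mathcal G_p$ be the bipartite graphs with biadjacency matrices $(\mathbf I_t\otimes\mathbf P_+)\mathbf Q$ and $(\mathbf I_t\otimes\mathbf P_-)\mathbf Q$. Every block is $\mathbf P_\pm$ times a permutation matrix, so both graphs are binary and $\mathcal G_p\subset\mathcal G$. They have $2tm<4d$ nodes and are regular of degrees $d$ and $(1-\rho)d$.

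On vectors that are constant in each block, $\mathbf N$ and $\mathbf N_p$ both act as the normalised adjacency matrix of $K_{t,t}$. On the orthogonal complement $\mathcal H\oplus\mathcal H$,

$$\mathbf N=\mathbf R_+\mathbf Y\mathbf R_+^T,\qquad\mathbf N_p=\mathbf R_-\frac{\mathbf Y}{1-\rho}\mathbf R_-^T,\qquad\mathbf Y=\frac{\sqrt{h/2}}d\begin{pmatrix}0&\mathbf Q\\ \mathbf Q^T&0\end{pmatrix},$$

where $\mathbf R_\pm=(\mathbf I_t\otimes\mathbf O_\pm)\oplus\mathbf I$ are orthogonal. By Lemmas 3 and 4, $\|\mathbf Y\|_2\le\sqrt{2/d}$ and $\|\mathbf R_+-\mathbf R_-\|_2=\sqrt{2\rho}$. All eigenvalues of $\mathbf N$ and $\mathbf N_p$ on this subspace therefore have modulus at most $1/\sqrt2$. In particular, the eigenvalue 1 is simple and both graphs are connected.

Let $\deg g\le K$ and $\|g\|_\infty\le1$. Bernstein's inequality $|g'(x)|\le K/\sqrt{1-x^2}$ gives $|g'(x)|\le\sqrt2K$ for $|x|\le1/\sqrt2$. Hence

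$$\begin{aligned}\|g(\mathbf N)-g(\mathbf N_p)\|_2&\le2\sqrt{2\rho}\,\|g(\mathbf Y)-g(0)\mathbf I\|_2+\|g(\mathbf Y)-g(\mathbf Y/(1-\rho))\|_2\\&\le4\sqrt{2\rho}\min\{1,\tau\}+\min\{2,4\rho\tau\}\le10\,\Phi .\qquad\square\end{aligned}$$

### 5.2. An edge removal that no filter amplifies

To control filters of all orders, we preserve every eigenvalue exactly and move the eigenvectors only slightly. Let $r$ be a large integer, and put $q=r^2$ and $\alpha=r^3$. Asymptotic notation refers to $r\to\infty$.

Both graphs will be bipartite. The left side consists of $s$ blocks $A_1,\dots,A_s$ of size $q$, with union $A$, and a further set $U=\{u_1,\dots,u_s\}$. A right node is specified by its neighbourhood $S$ in $\mathcal G$ and its neighbourhood $S'\subseteq S$ in $\mathcal G_p$. Table 1 assigns rational weights to such pairs. We multiply all weights by a common denominator and create that many right nodes for each pair. The multiplier cancels from the normalised quantities below, so we count right nodes by weight.

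**Table 1:** The right nodes. In families 1 and 2, $a$ ranges over $A_j$ and $j$ over $1,\dots,s$.

| Family | $S$ | $S'$ | Weight |
|---|---|---|---|
| 1 | $\{a,u_j\}$ | $\{a,u_j\}$ | $2(\alpha-1)$ for each $a$ |
| 2 | $\{a,u_j\}$ | $\{u_j\}$ | $2$ for each $a$ |
| 3 | $A_j$ | an $r$-subset of $A_j$ | $q$ for each $j$ |
| 4 | $A$ | $A$ | $e$ |
| 5 | $A\cup U$ | $A$ | $f-t$ |
| 6 | $A\cup U$ | $U$ | $t$ |
| 7 | $U$ | a subset of $U$ | $c$ in total |

In families 3 and 7, subsets of equal size receive equal weight. Family 7 has one more parameter $c'$. With $\ell=sc'/c$, the size of $S'$ is $\lfloor(1-r^{-1/2})\ell\rfloor$ or $\lceil(1+r^{-1/2})\ell\rceil$, in the proportions that make its mean $\ell$. The nodes of $A$ and $U$ then have degrees

$$\begin{aligned}d_A&=2\alpha+q+e+f,&d_A'&=d_A-(q-r+2+t),\\ d_U&=2q\alpha+f+c,&d_U'&=2q\alpha+t+c'.\end{aligned}\tag{2}$$

Put $x=1/d_A$, $x'=1/d_A'$, $y=q/d_U$ and $y'=q/d_U'$. The next lemma, proved in Appendix A, supplies parameters that will make the spectra agree.

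**Lemma 5.** *For large $r$ there are an integer $s$, positive rationals $e,f,c,c'$ and a rational $t\in[0,1]$ such that $c-c'=q(s-1)$ and*

$$\alpha x=\big(\alpha-\tfrac1{r+1}\big)x',\tag{3}$$

$$q\alpha\,xy=\big(3(\alpha-1)+r(\alpha+2)\big)x'y',\tag{4}$$

$$(\alpha+q)x+\alpha y=(\alpha-1+r)x'+(\alpha+2)y',\tag{5}$$

$$\big(\alpha+\tfrac f{q+1}\big)(x+y)=(\alpha-1)(x'+y').\tag{6}$$

*Moreover $f\sim r^4$, $\ e\sim d_A\sim d_A'\sim r^6$, $\ s\sim r^8$, $\ c'\sim d_U'\sim r^9$ and $c\sim d_U\sim r^{10}$.*

With this choice all weights are non-negative and $\ell\sim r^7$. Both sizes in family 7 lie between 1 and $s$, and each receives a share $1/2+o(1)$ of the weight.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every sufficiently large integer $r$, there are a binary graph $\mathcal G$ and a connected spanning subgraph $\mathcal G_p$, containing a fraction $(1+o(1))/r$ of its edges, such that:*

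1. *$\mathcal L$ and $\mathcal L_p$ have the same eigenvalues, with multiplicity;*
2. *$\|\mathcal L-\mathcal L_p\|_2=\Theta(r^{-1/2})$;*
3. *every bounded function $g:[-1,1]\to\mathbb R$ satisfies*

$$\|g(\mathbf N)-g(\mathbf N_p)\|_2\le C\,\|g\|_\infty\,\|\mathcal L-\mathcal L_p\|_2 .$$

*Proof.* We use the graphs just defined. Families 1 and 4 connect all left nodes in $\mathcal G_p$, and every $S'$ is non-empty, so $\mathcal G_p$ is connected. It keeps a fraction $(qd_A'+d_U')/(qd_A+d_U)\sim1/r$ of the edges.

Let $\mathbf M$ and $\mathbf M_p$ be the blocks of $\mathbf N$ and $\mathbf N_p$ that map left signals to right signals. For the rest of the proof, $\mathbf D$ and $\mathbf D_p$ are the degree matrices of the left side.

*Step 1: decomposition.* For a unit vector $h\in\mathbb R^s$, define two left signals. The signal $h^A$ equals $h_j/\sqrt q$ on $A_j$ and vanishes on $U$. The signal $h^U$ equals $h_j$ at $u_j$ and vanishes on $A$. Split the space of left signals into mutually orthogonal pieces of three types:

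- (a) lines spanned by signals supported on $A$ with zero sum in every block;
- (b) the planes spanned by $h^A,h^U$, where $h$ runs through an orthonormal basis of $\mathbf 1^\perp$;
- (c) the plane spanned by $h^A,h^U$ for $h=\mathbf 1/\sqrt s$.

The matrices $\mathbf M^T\mathbf M$, $\mathbf M_p^T\mathbf M_p$ and $\mathbf M^T\mathbf M_p$ are invariant under permutations within a block and permutations of the indices $j$. An entry therefore depends only on which of $A,U$ contain its two nodes, whether the nodes coincide, and whether they share an index. Such a matrix preserves every piece. Consequently, images of different pieces under $\mathbf M$ or $\mathbf M_p$ are orthogonal.

*Step 2: eigenvalues.* We have $\mathbf M^T\mathbf M=\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}$, where

$$\xi^T\mathbf B\xi=\sum_{\text{right nodes}}\frac1{|S|}\Big(\sum_{i\in S}\xi_i\Big)^2 .$$

The same holds for $\mathcal G_p$, with $S'$ in place of $S$. If $\xi\in\mathbb R^L$ sums to zero, the average of $k^{-1}(\sum_{i\in S'}\xi_i)^2$ over all $k$-subsets $S'$ is

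$$\frac{L-k}{L(L-1)}\|\xi\|_2^2 .\tag{7}$$

On a line of type (a), $\mathbf B$ acts as $\alpha$. By Eq. (7), $\mathbf B_p$ acts as $\alpha-1+\frac{q-r}{q-1}=\alpha-\frac1{r+1}$. The squared singular values of $\mathbf M$ and $\mathbf M_p$ on this line agree by Eq. (3).

On a plane of type (b), take $\xi=\beta h^A+\gamma h^U$. Then

$$\begin{aligned}\xi^T\mathbf B\xi&=\alpha(\beta+\sqrt q\gamma)^2+q\beta^2,\\ \xi^T\mathbf B_p\xi&=(\alpha-1)(\beta+\sqrt q\gamma)^2+r\beta^2+3q\gamma^2.\end{aligned}\tag{8}$$

The first terms come from families 1 and 2 in $\mathcal G$, and from family 1 in $\mathcal G_p$. The second terms come from family 3. The last term is the sum of $2q\gamma^2$ from family 2 and $\frac{c-c'}{s-1}\gamma^2=q\gamma^2$ from family 7, by Eq. (7). After normalising by the degrees, Eq. (4) equates the determinants of the two $2\times2$ matrices, and Eq. (5) equates their traces.

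On the plane of type (c), $\mathbf D^{-1}\mathbf B$ acts as a two-state stochastic matrix. Its off-diagonal entries are $Fx$ and $Fy$, where

$$F=\frac{\mathbf 1_A^T\mathbf B\mathbf 1_U}{sq}=\alpha+\frac f{q+1}.$$

Its eigenvalues are $1$ and $1-F(x+y)=1-\mathcal O(r^{-3})$. In $\mathcal G_p$ we have $F'=\alpha-1$, so these eigenvalues agree by Eq. (6).

Thus $\mathbf M$ and $\mathbf M_p$ have the same singular values $\sigma_i$ on every piece, and all of them are positive. The non-zero eigenvalues of both $\mathbf N$ and $\mathbf N_p$ are the $\pm\sigma_i$. This proves claim 1.

*Step 3: eigenvectors.* For non-zero vectors, write $\xi\approx\zeta$ if their normalisations differ in norm by $\mathcal O(r^{-1/2})$. Say that a family *dominates* a right signal if it carries all but a fraction $\mathcal O(1/r)$ of the squared norm. If one family dominates two signals, and they are positive multiples of each other on that family, then they are related by $\approx$.

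In each piece we find orthonormal eigenvectors $z_i$ of $\mathbf M^T\mathbf M$ and $z_i'$ of $\mathbf M_p^T\mathbf M_p$ such that

$$z_i\approx z_i',\qquad v_i\approx v_i',\qquad\text{where }v_i=\mathbf Mz_i/\sigma_i,\quad v_i'=\mathbf M_pz_i'/\sigma_i .\tag{9}$$

For type (a), take $z=z'$. Family 1 dominates both $\mathbf Mz$ and $\mathbf M_pz$, and on it they are positive multiples of each other.

For type (b), Eq. (8) and $y,y'=\mathcal O(x/r)$ show that both normalised matrices equal $\alpha x\,(\operatorname{diag}(1,0)+\mathcal O(r^{-1/2}))$. We may therefore choose $z_1\approx h^A\approx z_1'$ and $z_2\approx h^U\approx z_2'$, with $\sigma_1>\sigma_2$. Since $\sigma_1$ is the norm of both maps on this plane, $v_1\approx\mathbf Mh^A$ and $v_1'\approx\mathbf M_ph^A$. By Eq. (8), family 1 dominates these signals, and comparing them on it gives $v_1\approx v_1'$.

For the smaller singular value, put $\xi=h^U-\sqrt q\,h^A$, $w=\mathbf D^{1/2}\xi$ and $w'=\mathbf D_p^{1/2}\xi$. By Eq. (8), $\mathbf Mw$ is supported on family 3. The signal $\mathbf M_pw'$ vanishes on family 1 and has a fraction $r/(r+3)$ of its squared norm on family 3. At a node of that family attached to $A_j$, the two signals equal $-\sqrt q\,h_j$ and $-\sqrt r\,h_j$. Hence $\mathbf Mw\approx\mathbf M_pw'$.

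Now $\mathbf Mw$ lies in the span of $v_1,v_2$ and vanishes on the family that dominates $v_1$. It follows that $\mathbf Mw\approx\pm v_2$. Since $qd_A/d_U=\mathcal O(1/r)$, we have $w\approx h^U\approx z_2$. Thus $\langle\mathbf Mw,v_2\rangle=\sigma_2\langle w,z_2\rangle>0$, and the sign is positive. The same argument, with $qd_A'/d_U'=\mathcal O(1/r)$, gives $\mathbf M_pw'\approx v_2'$. Therefore $v_2\approx v_2'$.

For type (c), the leading eigenvectors are proportional to $\mathbf D^{1/2}\mathbf 1$ and $\mathbf D_p^{1/2}\mathbf 1$. We may therefore choose $z_1\approx h^U\approx z_1'$ and $z_2\approx h^A\approx z_2'$. Both singular values tend to 1, so it suffices to compare the images of $h^A$ and of $h^U$. These images have norm at most 1.

On family 4, $\mathbf Mh^A$ and $\mathbf M_ph^A$ are positive constants, with squared norms $e/d_A$ and $e/d_A'$. On family 7,

$$\mathbf Mh^U=\frac1{\sqrt{d_U}},\qquad\mathbf M_ph^U=\sqrt{\frac{|S'|}{s\,d_U'}},\tag{10}$$

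with squared norms $c/d_U$ and $c'/d_U'$. All four squared norms are $1-\mathcal O(r^{-2})$, by Eq. (2) and Lemma 5. The second expression in Eq. (10) is constant up to a factor $1+\mathcal O(r^{-1/2})$. Hence $\mathbf Mh^A\approx\mathbf M_ph^A$ and $\mathbf Mh^U\approx\mathbf M_ph^U$. This establishes Eq. (9) in every piece.

*Step 4: filters.* Let $\mathbf Z$ have the orthonormal columns $(z_i,\pm v_i)/\sqrt2$, and define $\mathbf Z_p$ likewise. Each piece contributes at most four columns to $\mathbf Z-\mathbf Z_p$. By Step 1, columns from different pieces are orthogonal. Eq. (9) therefore gives $\|\mathbf Z-\mathbf Z_p\|_2=\mathcal O(r^{-1/2})$.

Let $\mathbf \Lambda$ be the diagonal matrix with entries $g(\pm\sigma_i)-g(0)$. Then $g(\mathbf N)=g(0)\mathbf I+\mathbf Z\mathbf \Lambda\mathbf Z^T$ and $g(\mathbf N_p)=g(0)\mathbf I+\mathbf Z_p\mathbf \Lambda\mathbf Z_p^T$, so

$$\|g(\mathbf N)-g(\mathbf N_p)\|_2\le4\|g\|_\infty\|\mathbf Z-\mathbf Z_p\|_2=\mathcal O(r^{-1/2})\,\|g\|_\infty .\tag{11}$$

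Taking $g(x)=x$ gives the upper bound in claim 2. For the lower bound, return to Eq. (10). The first signal is constant on family 7. The second takes two values, each on weight $(1/2+o(1))c$, and these values differ by $(1+o(1))(rc)^{-1/2}$. Hence

$$\|\mathcal L-\mathcal L_p\|_2\ge\|(\mathbf M-\mathbf M_p)h^U\|_2\ge(1/2-o(1))\,r^{-1/2}.$$

This proves claim 2, and claim 3 follows from Eq. (11). $\square$

On these graphs the Laplacian distance tends to zero, yet the bound of [3] holds with its dependence on $K$ replaced by an absolute constant. The conclusion covers ideal band-pass filters and projections onto single eigenspaces. By contrast, Theorem 3 shows that removing the same fraction of edges from a $d$-regular graph, without isolating a node, changes some Chebyshev filter of order $\mathcal O(\sqrt d)$ by at least $1/22$.

## 6. CONCLUSION

We studied how far stability bounds for unit-gain polynomial filters can be improved on favourable instances. For every pair of graphs, Chebyshev filters give the answer up to a constant. On regular graphs the least possible change has order $\Phi(K,d,\rho)$ for the parameters of Theorem 4, and the lower bound holds for all parameters. On irregular graphs almost all edges can be removed with little effect on any unit-gain filter. The graphs that show this are very large and have widely varying degrees. It remains open how small or how nearly regular they can be, and what the sharp law is on regular graphs when $\rho<1/d$.

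## A. PROOFS OF LEMMAS

### A.1. Proof of Lemma 1

*Proof.* With $m=2K-1$, the Dirichlet kernel formula gives

$$\psi(\cos\phi)=\frac14\Big(m+\frac{\sin m\phi}{\sin\phi}\Big).$$

By symmetry and continuity it suffices to consider $0<\phi\le\pi/2$. The quotient can be negative only if $\phi>\pi/m$, in which case $\sin\phi\ge2\phi/\pi>2/m$. The quotient is therefore at least $-m/2$, and $\psi\ge m/8$.

For the second claim, $F(x,x)=0$ implies

$$F(\mathbf N,\mathbf N_p)=\sum_{k=1}^La_k(\mathbf N)\big(T_k(\mathbf N_p)-T_k(\mathbf N)\big).$$

This is a block row of norm $\|\sum_{k\ge1} a_k(\mathbf N)^2\|_2^{1/2}$ times a block column of norm at most $\sqrt L\,\Gamma_L$. $\square$

### A.2. Proof of Lemma 2

*Proof.* If $K=1$ then $\mathbf X=\mathbf I$ and both claims are immediate. Otherwise, apply Lemma 1 to $F=\Psi(x,y)/\psi(x)-1$. Here $L=K-1$ and $\sum_{k\ge1}a_k^2\le1/\psi\le8/(2K-1)$, which gives $\|\mathbf X-\mathbf I\|_2\le2\Gamma_K$.

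The Christoffel–Darboux identity states that

$$2(x-y)\Psi(x,y)=T_K(x)T_{K-1}(y)-T_{K-1}(x)T_K(y).$$

Writing $\mathbf E_k=T_k(\mathbf N_p)-T_k(\mathbf N)$, we obtain

$$\mathbf{NX}-\mathbf X\mathbf N_p=\tfrac12\psi(\mathbf N)^{-1}\big(T_K(\mathbf N)\mathbf E_{K-1}-T_{K-1}(\mathbf N)\mathbf E_K\big).$$

Its norm is at most $8\Gamma_K/(2K-1)\le8\Gamma_K/K$. $\square$

### A.3. Proof of Lemma 4

*Proof.* Start from $\mathbf H=(1)$ and repeat the doubling

$$\mathbf H\mapsto\begin{pmatrix}\mathbf H&\mathbf H\\-\mathbf H^T&\mathbf H^T\end{pmatrix}.$$

This produces a $\pm1$ matrix of order $2h$ with orthogonal rows and $\mathbf H+\mathbf H^T=2\mathbf I$. Conjugate by a diagonal sign matrix so that the first row is positive. Deleting the first row and column of $\mathbf H-\mathbf I$ leaves a skew-symmetric matrix $\mathbf C$ with $\mathbf C\mathbf 1=0$ and $\mathbf C^T\mathbf C=m\mathbf I-\mathbf 1\mathbf 1^T$.

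Put $\mathbf P_\pm=(\mathbf 1\mathbf 1^T+\mathbf C\pm\mathbf I)/2$. These matrices are binary and have the required sums. On $\mathbf 1^\perp$ they satisfy $\mathbf P_\pm^T\mathbf P_\pm=\frac{m+1}4\mathbf I=\frac h2\mathbf I$. $\square$

### A.4. Proof of Lemma 5

*Proof.* Define the rational numbers

$$\kappa=\frac\alpha{\alpha-\frac1{r+1}},\qquad\lambda=\kappa\,\frac{3(\alpha-1)+r(\alpha+2)}{q\alpha},\qquad\mu=\frac{\alpha+q-\kappa(\alpha-1+r)}{\alpha+2-\alpha\lambda},$$

$$f=(q+1)\Big((\alpha-1)\frac{\kappa+\mu}{1+\lambda\mu}-\alpha\Big).$$

Then $\kappa=1+\mathcal O(r^{-4})$, $\lambda\sim1/r$, $\mu\sim1/r$ and $f\sim r^4$. By substitution, Eqs. (3)–(6) hold whenever $x'=\kappa x$, $y'=\mu x$ and $y=\lambda\mu x$.

For $t\in[0,1]$, we realise these ratios by setting

$$d_A=\alpha(r+1)(q-r+2+t),\qquad d_A'=\frac{d_A}\kappa,\qquad d_U'=\frac{qd_A}\mu,\qquad d_U=\frac{qd_A}{\lambda\mu}.$$

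Since $1-1/\kappa=1/(\alpha(r+1))$, the relation between $d_A$ and $d_A'$ in Eq. (2) holds. We use the other three relations in Eq. (2) to define $e$, $c$ and $c'$, and we put $s=1+(c-c')/q$. The stated asymptotics follow, uniformly in $t$, and they give positivity for large $r$.

Finally, $s$ is an affine function of $t$ with rational coefficients and slope $\sim r^6$. Some rational $t\in[0,1]$ therefore makes $s$ an integer. $\square$
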